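# Convexity of two-sided probabilistic storage level constraints beyond quasiconcave inflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider probabilistic storage level constraints which are joint with respect to time and to both limits, the cumulative inflow being a Lévy process. The usual convexity criterion, quasiconcavity of the inflow on intervals, turns out to hold only for Brownian motion with drift. We prove that the feasible set is nevertheless convex for a class of jump inflows containing the gamma, inverse Gaussian and tempered stable subordinators. For this, the extraction rate has to be nonnegative and bounded, and the initial reserve and the capacity have to exceed explicit thresholds. These depend neither on the probability level nor on the time horizon. For gamma inflow whose mean rate does not exceed the maximum extraction rate, the threshold for the initial reserve is exact.

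## 1 Introduction

Convexity of the feasible set is the basis both for solving programs with probabilistic constraints globally and for much of their stability theory [8, 9]. For storage level constraints, Henrion [8] derived convexity from a property of the inflow which he called quasiconcavity on intervals. This property adapts the classical theory of Prékopa and Borell [2, 15] to stochastic processes. It fails, however, for the standard model of dam theory, Moran's gamma inflow [14]. The purpose of this paper is to establish convexity for this and related inflows.

We use the model of [8] but allow the cumulative inflow $\eta$ to have jumps. Given an extraction rate $x\in L^\infty([0,T])$, the filling level is

$$m(t)=m_0+\eta(t)-z(t),\qquad z(t)=\int_0^t x(\tau)\,d\tau .$$

With limits $m_*<m_0\le m^*$ and a probability level $p\in(0,1)$, the problem reads

$$\min\{g(x)\mid x\in X,\ P(m_*\le m(t)\le m^*\ \ \forall t\in[0,T])\ge p\}. \tag{1}$$

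We call $d=m_0-m_*$ the *initial reserve* and $w=m^*-m_*$ the *capacity*. For functions $a,b$ on $[0,T]$ put

$$\Phi(a,b)=P(a(t)\le\eta(t)\le b(t)\ \ \forall t\in[0,T]).$$

The probability in (1) equals $\Phi(z-d,\,z-d+w)$. The process $\eta$ is *quasiconcave on intervals* if $\Phi$ is quasiconcave on the set of all pairs of continuous functions $a\le b$.

Our main result concerns convex subsets $X$ of

$$X_v=\{x\mid 0\le x\le v\},\qquad v>0.$$

Suppose, for instance, that $\eta$ is a gamma process, so that $\eta(t)$ has shape parameter $\theta t$ and rate parameter $\lambda$. Put $L=\max\{v/\theta,1/\lambda\}$. We show that the probability in (1) is a logconcave function of $x\in X_v$, for every $T$, provided that

$$d>L\qquad\text{and}\qquad w>12L\,\frac{d+L}{d-L}. \tag{2}$$

If instead $d<v/\theta$ and $T>d/v$, then the feasible set for $X=X_v$ is nonconvex at some level $p$, however large the reservoir is. Theorem 2 gives the positive result for a wider class of inflows and for time-dependent limits.

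Several related results are known.

- Outside the quasiconcave setting, convexity has mostly been obtained for sufficiently high probability levels under structural assumptions on the constraints [10, 12].
- Two-sided constraints are treated in [13] for Gaussian data.
- For a fixed inflow profile with random initial time, convexity is proved in [8] after separating the limits or the time instants.
- Logconcavity of one-dimensional infinitely divisible laws is studied in [7, 19].
- Closest to our setting, the *distribution function* of the multivariate gamma law of Prékopa and Szántai is logconcave even for shape parameters below one (see [15], and [18] for the same idea in reliability theory).

The last result is proved by writing the inflows as convex functions of logconcave variables. This handles the upper limit but destroys the convexity of the lower one. Indeed, Chodosh [4] used precisely such lower limits to disprove curvature bounds for the normalized gamma process. We are not aware of an earlier convexity theorem for (1) with jump inflows.

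Section 2 shows what is possible without a bound on the extraction rate. Section 3 states the main theorem and reduces it to an inequality on a time grid, which is proved in Section 4. Section 5 deals with sharpness. For standard facts on Lévy processes we refer to [17].

## 2 Unbounded extraction rates

We begin with the upper limit alone. Here the Lévy inflows leading to convex problems can be determined completely. The sufficiency part follows the substitution idea just mentioned. A related logconcavity property of subordinators with nonincreasing Lévy density appears in [20].

**Theorem 1.** *Let $\eta$ be a real Lévy process with Lévy measure $\nu$, and let $m^*>m_0$. The following are equivalent:*

1. *$\nu$ vanishes on $(-\infty,0)$ and has a nonincreasing density on $(0,\infty)$.*
2. *The function $b\mapsto P(\eta(t)\le b(t)\ \forall t\in[0,T])$ is logconcave on $\mathcal C^0([0,T])$.*
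3. *The set $\{x\in L^\infty\mid P(m(t)\le m^*\ \forall t\in[0,T])\ge p\}$ is convex for all $p\in(0,1)$.*

*Proof.* Put $\bar\nu(a)=\nu((a,\infty))$. The implication 2.$\Rightarrow$3. is clear.

*1.$\Rightarrow$2.* Since $\bar\nu$ is convex, so is $Q(y)=\inf\{a>0\mid\bar\nu(a)\le y\}$. By the series representation of [6], an increment of $\eta$ over a period of length $\Delta$ is the limit in law, as $N\to\infty$, of

$$B+\sum_{r=1}^N Q(\tau_r/\Delta)-c_N .$$

Here $B$ is normal (possibly degenerate), the $\tau_r$ are the arrival times of an independent standard Poisson process, and the $c_N$ are constants. This expression is a convex function of a random vector with logconcave law.

By Prékopa's theorem [15], finitely many convex functions of such a vector have a logconcave joint distribution function. Apply this to the partial sums of independent increments. The property survives weak limits, so all finite-dimensional distribution functions of $\eta$ are logconcave. Grids increasing to a dense set containing $T$ now give 2.

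*3.$\Rightarrow$1.* For $0<\Delta<T$, we claim that

$$G_\Delta(a,b)=P(\eta(\Delta)\le a,\ \eta(T)\le b)$$

is quasiconcave on $\mathbb R^2$. Interpolate the values $m^*-m_0,a,b$ linearly at the times $0,\Delta,T$, and add $N\operatorname{dist}(t,\{0,\Delta,T\})$. By 3., the probability that $\eta$ stays below this function is quasiconcave in $(a,b)$. Its limit for $N\to\infty$ lies between $P(\eta(\Delta)<a,\eta(T)<b)$ and $G_\Delta(a,b)$. Taking right limits proves the claim.

Let $H$ be the distribution function of $\eta(T)$. Recall that $\Delta^{-1}P(\eta(\Delta)\in\cdot)$ converges weakly to $\nu$ away from the origin as $\Delta\to0$.

Assume that $\nu((-\infty,-3r))>0$ for some $r>0$. Then $H>0$ everywhere. Consequently, $\liminf_{\Delta\to0}G_\Delta(-3r,0)/\Delta>0$, and $G_\Delta(r,-2R)\to H(-2R)>0$ for each $R>0$. At the midpoint of these two arguments,

$$\limsup_{\Delta\to0}G_\Delta(-r,-R)/\Delta\le\nu((-\infty,-R/2])+\nu((-\infty,-r])\,H(-R/2).$$

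The right-hand side tends to zero for $R\to\infty$, contradicting quasiconcavity. Hence there are no negative jumps.

We may now assume that $\nu\neq0$, so $H<1$ everywhere. For a continuity point $a>0$ of $\bar\nu$, one has

$$G_\Delta(a,b)=H(b)-\Delta\bar\nu(a)+o(\Delta)\qquad(\Delta\to0,\ b\to\infty), \tag{3}$$

because $P(\eta(\Delta)>a,\eta(T)>b)$ is at most

$$P(\eta(\Delta)>b/2)+P(\eta(\Delta)>a)\,P(\eta(T-\Delta)>b/2).$$

For each $n$ there exist $b_n'>b_n\ge n$ with $\delta_n:=H(b_n')-H(b_n)>0$ and

$$H\big((b_n+b_n')/2\big)-H(b_n)\le(1/2+1/n)\,\delta_n .$$

Otherwise $H$ would be concave and nonconstant on $(n,\infty)$, and a point with positive derivative would provide such a pair.

Let $0<a<a'$ and their midpoint be continuity points of $\bar\nu$, with $\bar\nu(a)>\bar\nu(a')$. Put $\Delta_n=\delta_n/(\bar\nu(a)-\bar\nu(a'))$. By (3), the values of $G_{\Delta_n}$ at $(a,b_n')$ and at $(a',b_n)$ both equal $H(b_n)-\Delta_n\bar\nu(a')+o(\Delta_n)$. Comparison with the midpoint gives

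$$\bar\nu\big((a+a')/2\big)\le\big(\bar\nu(a)+\bar\nu(a')\big)/2 .$$

Being monotone and right-continuous, $\bar\nu$ is therefore convex. ■

**Corollary 1.** *A Lévy process is quasiconcave on intervals if and only if it is a (possibly degenerate) Brownian motion with drift.*

*Proof.* If $\eta$ is quasiconcave on intervals, then sending one boundary to infinity yields statement 3 of Theorem 1 for both $\eta$ and $-\eta$. Thus $\nu=0$. Conversely, Gaussian laws are logconcave. ■

## 3 Bounded extraction rates

By Corollary 1, a concavity property of $\Phi$ in the presence of jumps requires a smaller class of boundaries. Fix $v>0$, $0<d\le w$ and $h\ge0$.

**Definition 1.** A *guide* is a nondecreasing function $c$ on $[0,T]$ with Lipschitz constant at most $v$ and $c(0)=-d$. A pair of functions $(a,b)$ is an *admissible band* if, for some guide $c$,

$$c-h\le a\le c,\qquad c+w\le b\le c+w+h .$$

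The admissible bands form a convex set. Problem (1) corresponds to $h=0$ and $c=z-d$. Positive $h$ allows for time-dependent limits with values in $[m_*-h,m_*]$ and $[m^*,m^*+h]$.

**Definition 2.** Let $\lambda,M,\ell>0$. A subordinator without drift is of *type* $(\lambda,M,\ell)$ if its Lévy measure has the density $e^{-\lambda r}/\psi(r)$ on $(0,\ell]$, where $\psi:[0,\ell]\to[0,\infty)$ is convex, $M$-Lipschitz and vanishes exactly at $0$.

Nothing is assumed about jumps larger than $\ell$. The gamma process corresponds to $\psi(r)=r/\theta$ and $M=1/\theta$. We put

$$L=\max\{Mv,\,1/\lambda\}$$

and consider the condition

$$d>L,\qquad w^2(d-L)>4L(d+L)(3w+2h). \tag{4}$$

For $h=0$ this is (2). The main result of the paper is the following.

**Theorem 2.** *Let $\eta$ be of type $(\lambda,M,\ell)$ with $\ell>w+2h$, and assume (4). Then, for every $T>0$, the function $\Phi$ is logconcave on the set of admissible bands.*

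**Corollary 2.** *Let $\eta$ be of type $(\lambda,M,\ell)$ with $\ell>w$, assume (2), and let $X\subseteq X_v$ be convex. Then the probability in (1) is logconcave on $X$. In particular, the feasible set of (1) is convex for all $p\in(0,1)$ and all $T>0$.*

As an example, take the tempered stable Lévy density $\theta r^{-1-\beta}e^{-\lambda r}$ with $0<\beta<1$. The case $\beta=1/2$ is the inverse Gaussian process. One may choose $\ell=2w$ and $M=(1+\beta)(2w)^\beta/\theta$, so that $L=O(w^\beta)$. Hence, for a given inflow, a given $v$ and a given filling ratio $d/w$, every sufficiently large reservoir leads to a convex feasible set.

Theorem 2 rests on a finite-dimensional inequality, to be proved in the next section.

**Theorem 3.** *Let $\psi:[0,\infty)\to[0,\infty)$ be convex, $M$-Lipschitz and zero exactly at $0$. Let $\lambda>0$ and assume (4). For an arbitrary grid $0=t_0<\dots<t_n=T$ and $\xi\in(0,\infty)^n$, put $\Delta_i=t_i-t_{i-1}$, $s_k=\xi_1+\dots+\xi_k$ and*

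$$f(\xi)=\prod_{i=1}^n\frac1{\psi(\xi_i)}\exp\Big(-\lambda\xi_i+\Delta_i\int_1^{\xi_i}\frac{dr}{\psi(r)}\Big).$$

*Then the integral of $f$ over*

$$\{\xi\in(0,\infty)^n\mid a(t_k)\le s_k\le b(t_k),\ k=1,\dots,n\}$$

*is a logconcave function of the admissible band $(a,b)$.*

The integral is finite, since the $i$th factor of $f$ is bounded by the derivative of $\Delta_i^{-1}\exp(\Delta_i\int_1^{\xi_i}dr/\psi)$.

*Proof (Theorem 2).* Fix two admissible bands and a convex combination of them. Equip the latter with the same combination of their guides.

We first impose the constraints only on a finite grid $\mathcal T\ni0,T$. Let its mesh $\delta$ be so small that $w+2h+v\delta\le\ell$ and that (4) holds with $h+v\delta$ in place of $h$. Outside $\mathcal T$, redefine

$$a=c-h-v\delta,\qquad b=c+w+h+v\delta .$$

The new bands are admissible with parameter $h+v\delta$, and the third is still the same combination of the first two. For a nondecreasing path, the constraints outside $\mathcal T$ follow from those on $\mathcal T$. The constraints on $\mathcal T$ also exclude jumps larger than $\ell$.

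Let $\eta^\circ$ be the subordinator without drift whose Lévy density is $1/\psi$ on $(0,\ell]$ and zero elsewhere. Removing the large jumps and tilting exponentially, we obtain

$$P(a\le\eta\le b\text{ on }\mathcal T)=C\,E\big[e^{-\lambda\eta^\circ(T)};\ a\le\eta^\circ\le b\text{ on }\mathcal T\big], \tag{5}$$

where $C>0$ does not depend on the band.

Refine $\mathcal T$ to a grid $t_0,\dots,t_n$, and let $J_i$ be the largest jump of $\eta^\circ$ in $(t_{i-1},t_i]$. The $J_i$ are independent, with

$$P(J_i\le y)=\exp\Big(-\Delta_i\int_y^\ell\frac{dr}{\psi(r)}\Big),\qquad 0<y\le\ell .$$

There is no atom at zero because $\psi(r)\le Mr$. The joint density of the $J_i$, multiplied by $e^{-\lambda s_n}$, is thus proportional to $f$ on $(0,\ell]^n$. Extend $\psi$ beyond $\ell$ with slope $M$. By Theorem 3, the right-hand side of (5) satisfies the logconcavity inequality when $\eta^\circ$ is replaced by the partial sums of the $J_i$.

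As the mesh of the refinement tends to zero, every given jump eventually becomes the largest one in its cell. Hence these partial sums converge almost surely to $\eta^\circ$ on $\mathcal T$. Since the Lévy measure is infinite, $\eta^\circ(t)$ has no atoms for $t>0$. The inequality therefore passes to (5).

Finally, for nondecreasing paths the constraints of any band are determined by countably many times. Indeed, for each rational $r$ take a countable coinitial subset of $\{t\mid a(t)>r\}$ and a countable cofinal subset of $\{t\mid b(t)<r\}$. Any violation entails a violation at one of these times. Letting $\mathcal T$ increase to a set containing these times for all three original bands completes the proof. ■

Logconcavity makes the usual stability argument (cf. [8, 16]) available for jump inflows. Let $F(x)$ be the probability in (1) and $\varphi$ the optimal value. Let $\tilde F$ and $\tilde\varphi$ refer to an arbitrary other inflow with right-continuous paths, for instance an empirical one. The discrepancy of the two inflows is $\alpha=\sup_X|F-\tilde F|$.

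**Corollary 3.** *In addition to the assumptions of Corollary 2, let $X$ be weak\* closed, let $g:X\to\mathbb R$ be convex and weak\* lower semicontinuous, and let $p^*:=F(x^*)>p$ for some $x^*\in X$. Then*

$$|\tilde\varphi-\varphi|\le\frac{4\,(g(x^*)-\min_Xg)}{p\,(p^*-p)}\,\alpha\qquad\text{whenever }\alpha\le\tfrac12\min\{p,\,p^*-p\}.$$

*Moreover, if $x_n$ solve perturbed problems with $\alpha_n\to0$, then each weak\* cluster point of $(x_n)$ solves (1).*

*Proof.* The set $X$ is weak\* compact and metrizable. By Corollary 2, the function

$$\omega(r)=\inf\{g(x)\mid x\in X,\ \log F(x)\ge r\}$$

is convex and nondecreasing. For $r\le\log p^*$ it takes values between $\min_Xg$ and $g(x^*)$. Hence its slope to the left of $\log((p+p^*)/2)$ is at most $2(g(x^*)-\min_Xg)/(p^*-p)$. The estimate follows from

$$\omega(\log(p-\alpha))\le\tilde\varphi\le\omega(\log(p+\alpha)).$$

Weak\* convergence in $X$ implies uniform convergence of $z$, so $F$ is upper semicontinuous by Fatou's lemma. Cluster points are therefore feasible. They are optimal by the estimate and the lower semicontinuity of $g$. ■

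## 4 The problem on a time grid

This section contains the proof of Theorem 3. We start from the $L^2$ approach to Prékopa's theorem [3, 5] and use a product metric adapted to the density. For such changes of metric see [11], and for a related technique [1]. In [11] the domain is required to be convex or mean-convex in the new metric. Here the lower limit instead produces boundary terms of the wrong sign. We absorb them by a Hardy-type inequality, with a separate vector field for each inflow period.

We write $\psi_i=\psi(\xi_i)$, $\psi_i'=\psi'(\xi_i)$ and so on, and $e_j$ for the $j$th unit vector. For a locally Lipschitz vector field $W$, define

$$\Theta_j(W)=\psi_j'\Big(\lambda+\frac{W_j}{\psi_j}\Big)+\sum_{i=1}^n\Big[\psi_i\,\partial_i\Big(\frac{W_i}{\psi_i}\Big)+(\Delta_i-\lambda\psi_i-W_i)\frac{W_i}{\psi_i}\Big].$$

The first lemma is a criterion for logconcavity in a smooth setting, where the constraints are represented by penalties $q$ and $\Pi$. Gradients refer to $\xi$.

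**Lemma 1.** *Let $\psi,q\in C^\infty(\mathbb R)$, with $\inf\psi>0$, $\psi'$ bounded and $q$ nonincreasing. Let $\Pi(\sigma,\xi)$ be smooth and jointly convex on $\mathbb R\times\mathbb R^n$, and put*

$$U(\sigma,\xi)=\sum_iE_i(\xi_i)+\Pi(\sigma,\xi),\qquad\text{where } E_i'=\lambda+\frac{\psi'-\Delta_i-q}{\psi}.$$

*Assume that, uniformly in $\sigma\in[0,1]$, one has $U\ge|\xi|-C$, and that $\Pi_\sigma$ and $\Pi_{\sigma\sigma}$ are polynomially bounded. Suppose that for each $\sigma\in[0,1]$ and each $j$ there is a locally Lipschitz field $W$ on $\mathbb R^n$ with*

$$\Theta_j(W)+\sum_i\frac{q_iW_i}{\psi_i}+\langle\nabla\Pi,\ \psi_j'e_j-W\rangle\ge0\quad\text{a.e.} \tag{6}$$

*Then $Z(\sigma)=\int e^{-U(\sigma,\xi)}d\xi$ is logconcave on $[0,1]$.*

*Proof.* Fix $\sigma$ and put

$$d\mu=Z^{-1}e^{-U}d\xi,\qquad \operatorname{div}_\mu V=\operatorname{div}V-\langle\nabla U,V\rangle,\qquad \Gamma(\phi)=\sum_i\psi_i(\partial_i\phi)^2 .$$

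For $u\in C_c^\infty(\mathbb R^n)$, write $u_i=\partial_iu$ and let $V_i=\psi_iu_i$. Two integrations by parts give

$$\int(\operatorname{div}_\mu V)^2d\mu=\int\Big(\sum_{i,j}\partial_iV_j\,\partial_jV_i+\langle\nabla^2U\,V,V\rangle\Big)d\mu .$$

Insert $\partial_jV_i=\psi_i\partial_ju_i+\delta_{ij}\psi_i'u_i$ and

$$\psi^2E_j''=\psi(\psi''-q')-\psi'^2+(\Delta_j+q)\psi' .$$

The right-hand side becomes $\int\langle\nabla^2\Pi\,V,V\rangle d\mu+\sum_jB_j$, where, with $d\mu_j=\psi_j\,d\mu$,

$$\begin{aligned}
B_j&=\int\Big[\Gamma(u_j)+\partial_j(\psi_j'u_j^2)+\Big(\frac{(\Delta_j+q_j)\psi_j'}{\psi_j}-q_j'\Big)u_j^2\Big]d\mu_j\\
&=\int\Big[\Gamma(u_j)+\big(\psi_j'(\lambda+\partial_j\Pi)-q_j'\big)u_j^2\Big]d\mu_j .
\end{aligned}$$

The second line follows by integration by parts in $\xi_j$.

Expanding $\sum_i\psi_i(\partial_iu_j+u_jW_i/\psi_i)^2\ge0$ and integrating by parts once more, we get

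$$\int\Gamma(u_j)\,d\mu_j\ge\int\Big(\operatorname{div}_\mu W+\frac{\psi_j'W_j}{\psi_j}-\sum_i\frac{W_i^2}{\psi_i}\Big)u_j^2\,d\mu_j .$$

Here

$$\operatorname{div}_\mu W=\sum_i\Big[\psi_i\,\partial_i\Big(\frac{W_i}{\psi_i}\Big)+(\Delta_i+q_i-\lambda\psi_i)\frac{W_i}{\psi_i}\Big]-\langle\nabla\Pi,W\rangle .$$

Thus (6) and $q'\le0$ imply $B_j\ge0$, and so

$$\int\langle\nabla^2\Pi\,V,V\rangle\,d\mu\le\int(\operatorname{div}_\mu V)^2d\mu .$$

Put $Y=\Pi_\sigma-\int\Pi_\sigma\,d\mu$. Joint convexity of $\Pi$ and the last inequality yield

$$2\int Y\operatorname{div}_\mu V\,d\mu=-2\int\langle\nabla\Pi_\sigma,V\rangle\,d\mu\le\int\Pi_{\sigma\sigma}\,d\mu+\int(\operatorname{div}_\mu V)^2d\mu . \tag{7}$$

As $u$ varies, the functions $\operatorname{div}_\mu V$ are dense among the elements of $L^2(\mu)$ with mean zero. To see this, let $\phi\in L^2(\mu)$ be orthogonal to all of them. By elliptic regularity, $\phi$ is a smooth solution of $\operatorname{div}_\mu\big((\psi_i\partial_i\phi)_i\big)=0$. Hence

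$$\int\Gamma(\zeta\phi)\,d\mu=\int\phi^2\,\Gamma(\zeta)\,d\mu\qquad\forall\zeta\in C_c^\infty .$$

Since $\psi$ grows at most linearly, standard cutoff functions at radius $R$ satisfy $\Gamma(\zeta)\le C/R$. Letting $R\to\infty$ shows that $\phi$ is constant.

We may therefore let $\operatorname{div}_\mu V\to Y$ in (7). This gives

$$(\log Z)''=\int Y^2d\mu-\int\Pi_{\sigma\sigma}\,d\mu\le0 .$$

■

Next we construct the vector fields. The idea is to compensate an additional inflow in period $j$ by reducing the inflows in other periods. Only those periods are used during which a path resting at the height $s_j$ would lie inside the band. The bound on the extraction rate guarantees that these periods last long enough.

**Lemma 2.** *Assume (4). Let $r_0>0$, and let $\psi$ be smooth and convex on $(r_0,\infty)$, with $0<\psi(r)\le Mr$ and $0<\psi'(r)\le M$ there. Let $c$ be a guide which is affine between grid points, and fix $j$. Then there is a locally Lipschitz field $W$ on $(r_0,\infty)^n$ with the following properties:*

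1. *$W_i\ge0$ for all $i$, and $W_1+\dots+W_n\le\psi_j'$.*
2. *If $k<j$ and $s_k\ge c(t_k)+w$, then $W_1+\dots+W_k=0$. If $k\ge j$ and $s_k\le c(t_k)$, then $W_1+\dots+W_k=\psi_j'$.*
3. *On each compact subset of $(r_0,\infty)^n$, the function $\Theta_j(W)$ has a positive lower bound valid at almost all points satisfying*
$$c(t_k)-h\le s_k\le c(t_k)+w+h\qquad(k=1,\dots,n). \tag{8}$$
*This bound and the Lipschitz constant of $W$ on the compact set can be chosen independently of $c$.*

*Proof.* Increasing $v$ to $L/M$ leaves $L$ unchanged, so we may assume that $L=Mv\ge1/\lambda$. Extend $c$ beyond $T$ with slope $v$. Put $\Lambda(r)=(\min\{r,w-r\})_+$. For $y>0$, let

$$\chi(y)=\frac{(w^2/4-y^2)_+}{2(d+L)}\quad\text{if }d<w/2,\qquad\chi(y)=0\quad\text{if }d\ge w/2,$$

and define

$$\kappa(t,y)=\Lambda(y-c(t))+\chi(y)\,\mathbf 1_{\{t\le d/v\}} .$$

From this kernel we form the weights

$$\kappa_i(y)=\frac1{\Delta_i}\int_{t_{i-1}}^{t_i}\kappa(t,y)\,dt\quad(i\ne j),\qquad\kappa_j(y)=\frac w2+\chi(y),\qquad\rho(y)=\frac1\lambda\int_T^\infty\kappa(t,y)\,dt .$$

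They are bounded and Lipschitz, uniformly in $c$, and $0\le\kappa_i\le\kappa_j$. Since $0\le c'\le v$,

$$I(y):=\sum_i\Delta_i\kappa_i(y)+\lambda\rho(y)\ge\int_0^\infty\kappa(t,y)\,dt\ge\frac1v\Big(\int_0^{y+d}\Lambda(r)\,dr+d\,\chi(y)\Big). \tag{9}$$

From now on, all weights are evaluated at $y=s_j$. Put

$$R_-=\sum_{i\le j}\kappa_i\psi_i,\qquad R_+=\sum_{i>j}\kappa_i\psi_i+\rho,\qquad D=R_-+R_+,\qquad W_i=\psi_j'\,\frac{\kappa_i\psi_i}{D}.$$

By (9), $I\ge v^{-1}\int_0^d\Lambda>0$. Hence, on compact sets, $D$ is bounded above and away from zero, uniformly in $c$. This proves property 1 and the assertion on the Lipschitz constant.

*Property 2.* In the first case, $y\ge c(t_k)+w\ge w-d$. Therefore $\chi(y)=0$, and $\kappa(t,y)=0$ for $t\le t_k$. In the second case, $0<y\le c(t_k)$. Therefore $t_k>d/v$, and $\kappa(t,y)=0$ for $t\ge t_k$. This gives $\rho=0$ and $\kappa_i=0$ for $i>k$.

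*Property 3.* Let $R_\pm'$ denote the derivatives with respect to $y$, the $\psi_i$ being held fixed. Then

$$\partial_iD=\kappa_i\psi_i'+\mathbf 1_{\{i\le j\}}(R_-'+R_+'),\qquad\lambda\psi_j'-\lambda\sum_iW_i=\frac{\psi_j'\lambda\rho}{D}.$$

Substitution into the definition of $\Theta_j$ gives, almost everywhere,

$$\frac D{\psi_j'}\Theta_j(W)=I+\Big[\psi_j'\kappa_j+\frac{\psi_j\psi_j''}{\psi_j'}\kappa_j-\frac1D\sum_i\kappa_i^2\psi_i(\psi_i'+\psi_j')\Big]+\frac{R_-'R_+-R_-R_+'}{D}. \tag{10}$$

The bracket is at least $-M\kappa_j$, because $\psi''\ge0$, $\psi_i'\le M$, $\kappa_i\le\kappa_j$ and $\sum_i\kappa_i\psi_i\le D$.

To estimate the last term, let $S$ be the linear interpolant of $s_0=0,s_1,\dots,s_n$. By (8),

$$c-h\le S\le c+w+h\quad\text{on }[0,T].$$

Moreover, $\psi_i/\Delta_i\le MS'$ on the $i$th cell. On the interval $\{t\le t_j\mid c(t)\ge y-w\}$, the function $S$ takes values in $[y-w-h,\,y]$. Hence

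$$R_-'\ge-M\int_0^{t_j}\mathbf 1_{\{c(t)\ge y-w\}}S'(t)\,dt-My|\chi'|\ge-M(w+h+y|\chi'|).$$

On the interval $\{t\in[t_j,T]\mid c(t)\le y\}$, the function $S$ takes values in $[y,\ \min\{y,c(T)\}+w+h]$. As $\chi'\le0$, it follows that

$$\sum_{i>j}\kappa_i'\psi_i\le M\big(w+h-(y-c(T))_+\big).$$

Also,

$$\rho'\le\frac{\Lambda(y-c(T))}{\lambda v}\le M(y-c(T))_+ .$$

Thus $R_+'\le M(w+h)$, and the last term of (10) is at least $-M(w+h+y|\chi'|)$. Together with (9), we arrive at

$$\frac{vD}{\psi_j'}\Theta_j(W)\ge\Big[\int_0^{y+d}\Lambda+(d-L)\chi-Ly|\chi'|\Big]-L\Big(\frac{3w}2+h\Big). \tag{11}$$

If $d<w/2$ and $y<w/2$, then the bracket in (11) is at least

$$\frac{y^2}2+\frac{(d-L)(w^2/4-y^2)}{2(d+L)}-\frac{Ly^2}{d+L}=\frac{w^2(d-L)}{8(d+L)} .$$

If $d\ge w/2$ or $y>w/2$, then $\chi=\chi'=0$ and the bracket is at least $w^2/8$, which is larger. By (4), the right-hand side of (11) is therefore bounded below by a positive constant. ■

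It remains to combine the two lemmas by a penalty argument.

*Proof (Theorem 3).* Let $(a^0,b^0)$ and $(a^1,b^1)$ be admissible bands with guides $c^0,c^1$. Only values at grid points matter, so we may take the guides affine between them. Let $a^\sigma,b^\sigma,c^\sigma$ be the affine interpolations in $\sigma$. For $0<\varepsilon<1$ put

$$K_\sigma=\{\xi\mid\xi_k\ge\varepsilon,\ a^\sigma(t_k)\le s_k\le b^\sigma(t_k),\ k=1,\dots,n\}.$$

By monotone convergence, it suffices to show that

$$\int_{K_\sigma}f\ge\Big(\int_{K_0}f\Big)^{1-\sigma}\Big(\int_{K_1}f\Big)^{\sigma}\qquad\forall\sigma\in[0,1]. \tag{12}$$

We may assume that $K_0$ and $K_1$ are nonempty. Choose $\xi^\sigma\in K_\sigma$ depending affinely on $\sigma$.

*Smoothing.* Extend $\psi$ by zero to the negative axis, and convolve it with a smooth probability density supported in $(0,r)$, where $r<\varepsilon/4$. The result satisfies the assumptions of Lemma 2 with $r_0=\varepsilon/3$, and it converges uniformly to $\psi$ as $r\to0$. It is thus enough to prove (12) for the smoothed function, again denoted by $\psi$. We alter it on $(-\infty,\varepsilon/3)$ so that it is smooth, nondecreasing and equal to a positive constant near $-\infty$. This does not affect (12). Now $1/\psi$, $\psi'$ and $\psi''$ are bounded.

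*Penalties.* Let $\pi(r)=r^2e^{-1/r}$ for $r>0$ and $\pi(r)=0$ otherwise. This function is smooth, convex and nondecreasing. For $N\ge1$ define

$$q(r)=N\pi(\varepsilon-r),\qquad\Pi(\sigma,\xi)=N\sum_k\big[\pi(s_k-b^\sigma(t_k))+\pi(a^\sigma(t_k)-s_k)\big].$$

Normalize the functions $E_i$ of Lemma 1 so that $\exp(-\sum_iE_i)=f$ on $[\varepsilon,\infty)^n$. The growth assumptions of that lemma hold, and $e^{-U}$ decreases to $f\mathbf 1_{K_\sigma}$ as $N\to\infty$. Hence (12) follows once (6) is verified for all large $N$, uniformly in $\sigma\in[0,1]$.

Choose $0<\delta<\varepsilon/2$ such that (4) holds with $h+\delta$ in place of $h$. Let $K_\sigma^\delta$ arise from $K_\sigma$ by relaxing each inequality by $\delta$. Take $\zeta\in C_c^\infty((\varepsilon/3,\infty)^n)$ with $0\le\zeta\le1$ and $\zeta=1$ near all the sets $K_\sigma^\delta$. Given $\sigma$ and $j$, let $W$ be the field of Lemma 2 for $c^\sigma$ and $h+\delta$. For $0<\gamma\le1$, put

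$$\tilde W=\zeta W+(1-\zeta)\psi_j'e_j+\gamma(\xi^\sigma-\xi).$$

Properties 1 and 2 of Lemma 2 show that the $k$th partial sum of the components of $\psi_j'e_j-W$ is nonnegative where $s_k>b^\sigma(t_k)$ and nonpositive where $s_k<a^\sigma(t_k)$. Thus $\langle\nabla\Pi,\psi_j'e_j-W\rangle\ge0$ on the support of $\zeta$. Since $\Pi(\sigma,\cdot)$ is convex and vanishes at $\xi^\sigma$,

$$\langle\nabla\Pi,\ \psi_j'e_j-\tilde W\rangle\ge\gamma\langle\nabla\Pi,\xi-\xi^\sigma\rangle\ge\gamma\Pi .$$

Furthermore, $\tilde W_i\ge\gamma(\varepsilon-\xi_i)$, and so

$$\frac{q_i\tilde W_i}{\psi_i}\ge\gamma N\,\frac{(\varepsilon-\xi_i)\,\pi(\varepsilon-\xi_i)}{\psi(\varepsilon)} .$$

Hence the sum of the last two terms in (6), evaluated at $\tilde W$, is nonnegative everywhere. Outside $K_\sigma^\delta$ it is at least $C_1\gamma N(1+|\xi|^2)$.

For the first term in (6), the bounds on $\psi$ and property 3 of Lemma 2 give, almost everywhere,

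$$\Theta_j(\tilde W)\ge-C_2(1+|\xi|^2)\ \text{ on }\mathbb R^n,\qquad\Theta_j(\tilde W)\ge C_3-C_4\gamma\ \text{ on }K_\sigma^\delta .$$

The constants $C_1,\dots,C_4$ are positive and independent of $\sigma$, $j$, $\gamma$ and $N$. Fix $\gamma\le C_3/C_4$. Then $\tilde W$ satisfies (6) for every $N\ge C_2/(C_1\gamma)$. ■

## 5 Gamma inflow and the critical initial reserve

Let $\eta$ now be the gamma process with Lévy density $\theta r^{-1}e^{-\lambda r}$. Its mean inflow rate is $\theta/\lambda$. The function $f$ of Theorem 3 is proportional to the joint density of its increments, which have shape parameters $\theta\Delta_i$.

If some $\theta\Delta_i<1$, then the law of the increments is not quasiconcave. Indeed, by [2] the reciprocal density of that increment would have to be convex, and $r^{1-\theta\Delta_i}e^{\lambda r}$ is not. So even the discretized problem is outside the classical theory on fine grids.

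**Theorem 4.** *Let $v\ge\theta/\lambda$, so that $L=v/\theta$. Let $X=X_v$ and $0<d<w$.*

1. *If $d>L$ and $w>12L(d+L)/(d-L)$, then the feasible set of (1) is convex for all $p$ and $T$. The same holds if the limits are imposed only on an arbitrary finite grid.*
2. *If $d<L$, then for every $w>d$ and every $T>d/v$ the feasible set of (1) is nonconvex for some $p$ with $P(\eta(T)\le w-d)\le p<1$.*

*Proof.* Statement 1 follows from Corollary 2 and Theorem 3.

For statement 2, put $u=w-d$ and regard the probability $F$ in (1) as a function of the cumulative extraction $z$. Choose $\tau$ with $d/v<\tau<\min\{T,1/\theta\}$, and let

$$z_0(t)=d\min\{t/\tau,1\},\qquad\hat z(t)=\min\{vt,d\},\qquad p=F(z_0).$$

Both profiles come from $X_v$, we have $z_0\le\hat z$, and neither can violate the lower limit. In particular, $p\ge P(\eta(T)\le u)>0$.

Choose $t'<d/v$ with $vt'>z_0(d/v)$. The event

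$$\eta(t')\le u,\qquad\eta(d/v)>z_0(d/v)+u,\qquad\eta(T)\le vt'+u$$

has positive probability. On it, $\hat z$ respects the upper limit and $z_0$ does not. Thus $p<F(\hat z)\le1$.

Put $z_1(t)=\min\{vt,d+\varepsilon\}$. For small $\varepsilon>0$ we have $d+\varepsilon\le v\tau$ and

$$F(z_1)\ge F(\hat z)-P(\eta(d/v)<\varepsilon)\ge p .$$

So $z_0$ and $z_1$ are feasible. The profile $z_\sigma=(1-\sigma)z_0+\sigma z_1$ satisfies $z_\sigma(\tau)=d+\sigma\varepsilon$ and $z_\sigma\le z_0+\sigma(d+\varepsilon)$. Hence

$$F(z_\sigma)\le P\big(\eta\le z_0+u+\sigma(d+\varepsilon)\text{ on }[0,T]\big)-P\big(\eta(\tau)<\sigma\varepsilon,\ \eta(T)\le u\big).$$

By Theorem 1, the positive function $r\mapsto P(\eta\le z_0+r\text{ on }[0,T])$ is logconcave on $(0,\infty)$, and thus locally Lipschitz. For small $\sigma$, the first term is therefore at most $p+C\sigma$. The second is at least

$$P(\eta(\tau)<\sigma\varepsilon)\,P(\eta(T-\tau)\le u/2)\ge C'\sigma^{\theta\tau}$$

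with $C'>0$. Since $\theta\tau<1$, we get $F(z_\sigma)<p$ for small $\sigma>0$. ■

The critical case $d=v/\theta$ has a simple meaning. The reserve lasts for the time $d/v$ under maximum extraction, and the inflow during this time has coefficient of variation $(\theta d/v)^{-1/2}$. In the setting of Theorem 4, sufficiently large reservoirs give convex feasible sets if this coefficient is below one. If it is above one, no capacity ensures convexity for all levels and horizons. We have not decided the borderline case $d=v/\theta$, and we do not claim that the bound on the capacity in (2) is optimal.
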